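\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{alg}{Modified TSC algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\US}[1]{\mathbb S^{#1-1}}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vm}{\mathbf m}
\newcommand{\vu}{\mathbf u}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\mA}{\mathbf A}
\newcommand{\mM}{\mathbf M}
\newcommand{\mU}{\mathbf U}
\newcommand{\mX}{\mathbf X}
\newcommand{\mZ}{\mathbf Z}

\title{A short proof of exact recovery for\\ thresholding-based subspace clustering}
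\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding-based subspace clustering (TSC) segments data drawn from a union of
subspaces by applying spectral clustering to a nearest neighbor graph. Heckel,
Agustsson, and B\"olcskei gave conditions under which a version of TSC with
data-driven neighborhood sizes makes no error. We give a short, elementary proof
of their theorem. The main difficulty is to show that a random nearest neighbor
graph is connected. We do this by inserting the points one at a time and solving a
linear recursion for the expected number of components. The recursion does not
involve the dimension, so the dimension-dependent constant in the theorem becomes
the number $30$.
\end{abstract}

\section{Introduction}

Let $\X=\X_1\cup\dots\cup\X_L$ be a set of $N$ unit vectors in $\R^m$, where
$\X_\ell$ lies in a subspace $S_\ell$ of dimension $d_\ell$. The task in subspace
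clustering is to recover the sets $\X_\ell$ from $\X$ alone. The TSC algorithm of
Heckel and B\"olcskei \cite{HB} joins each point to its $q$ nearest neighbors and
partitions the resulting graph by spectral clustering. The modified TSC algorithm
of Heckel, Agustsson, and B\"olcskei \cite{HAB} lets the data determine the number
of neighbors of each point.

The main result of \cite{HAB} guarantees correct segmentation for random points on
subspaces of small affinity. Two things must be shown: that no edge joins different
sets $\X_\ell$, and that each $\X_\ell$ induces a connected subgraph. The proof is
outlined in \cite{HAB}, where the connectivity lemma is stated without proof. The
detailed argument, in \cite{HB}, partitions the sphere into regions of equal area
and small diameter. It then shows that every region is occupied and that points in
adjacent regions are neighbors. This requires the number of neighbors to exceed
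$6(12\pi)^{d-1}\log n$ for $n$ points in dimension $d$.

Connectivity in growing dimension has been studied for random geometric graphs,
in which points are joined when they lie within a given distance. David and Feige
\cite{DF} treat a fixed angular distance. Hu \cite{Hu} determines the sharp
threshold uniformly over $d\ge3$, with error probability $O(1/\log n)$, whereas the
theorem in \cite{HAB} needs a polynomially small error. Hu first excludes small
nontrivial components, by separate arguments in low and high dimension. The large
components are then merged by adding reserved points one at a time, with the help
of an isoperimetric inequality and estimates for spherical caps.

\paragraph*{Contributions:}
We prove the theorem of \cite{HAB} in full, with explicit absolute constants. Our
connectivity proof rests on one geometric fact, which follows from the triangle
inequality: the measure of a union of equal balls is a concave function of the
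measure of one ball. It needs no partition or covering of the sphere, no estimate
of cap areas, no isoperimetry, and no case distinction by component size. False
connections are excluded using a single moment formula.

Several ingredients come from earlier work. The three-step plan of the proof and
the general position argument are from \cite{HAB}, and the use of a threshold to
separate inner products is from \cite{HB}. Comparing a nearest neighbor graph with
a geometric graph is standard. In Euclidean space, the concavity property goes back
to Kneser \cite{Kn} and Stach\'o \cite{St}; we prove it ray by ray, as in the
Bishop--Gromov volume comparison. Contracting an expected component count by
inserting points appears in \cite[Sec.~4]{Hu}, the argument closest to ours, as
does the use of the region left uncovered by smaller balls. What we add is that
concavity makes the contraction valid for all components, from the first point on,
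so that it proves connectivity by itself.

\paragraph*{Notation:}
Vectors and matrices are set in boldface. We write $\|\cdot\|$ for the Euclidean
norm, $\|\cdot\|_F$ for the Frobenius norm, $\mX^\dagger$ for the pseudo-inverse,
and $x\wedge y=\min\{x,y\}$. Logarithms are natural. On the unit sphere
$\US{d}\subset\R^d$, the distance we use is
$\angle(\va,\vb)=\arccos|\ip{\va}{\vb}|$. It is the angle between the lines through
$\va$ and $\vb$, and satisfies the triangle inequality. The $r$-nearest neighbor
graph of a point set joins two points if either is among the $r$ nearest neighbors
of the other. Ties are broken in favor of the smaller index.

\section{The modified TSC algorithm}

We recall the algorithm of \cite{HAB} in the noiseless setting analyzed there,
i.e., with residual threshold $\tau=0$. Let $\T_j(q)$ index the $q$ nearest
neighbors of $\vx_j$ among the other points of $\X$, and let $\mX_{\T_j(q)}$ have
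these neighbors as its columns.

\begin{alg}
The input is $\X=\{\vx_1,\dots,\vx_N\}$.

\textbf{Step 1:} For each $j$, find the least $q$ for which $\vx_j$ lies in the
column span of $\mX_{\T_j(q)}$, and call it $q_j$.

\textbf{Step 2:} Let the $j$th column of $\mZ\in\R^{N\times N}$ hold the absolute
values of the entries of $\mX_{\T_j(q_j)}^\dagger\vx_j$ in the positions
$\T_j(q_j)$, and zeros elsewhere. Let $G$ be the graph with adjacency matrix
$\mA=\mZ+\mZ^T$.

\textbf{Step 3:} Let $\hat L$ be the multiplicity of the eigenvalue $0$ of the
normalized Laplacian of $G$.

\textbf{Step 4:} Split $G$ into $\hat L$ clusters by normalized spectral clustering.
\end{alg}

The original TSC algorithm \cite{HB} instead fixes $q_j=q$ for all $j$, and uses
the positive weights $\mZ_{ij}=e^{-2\angle(\vx_i,\vx_j)}$ for $i\in\T_j(q)$.

For Steps 3 and 4 we rely, as does \cite{HAB}, on a standard fact
\cite[Prop.~4]{vL}. The kernel of the normalized Laplacian is spanned by the
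indicator vectors of the connected components, multiplied entrywise by the square
roots of the degrees. These steps therefore return the connected components of
$G$, and the segmentation is correct whenever the components are the $\X_\ell$.

\section{Analytical performance results}

The subspaces are deterministic, with orthonormal bases
$\mU^{(\ell)}\in\R^{m\times d_\ell}$. The set $\X_\ell$ consists of $n_\ell$ points
$\mU^{(\ell)}\va_j^{(\ell)}$, where the $\va_j^{(\ell)}$ are uniform on
$\US{d_\ell}$ and independent across $j$ and $\ell$. The affinity of two subspaces is
\[
\aff(S_k,S_\ell)=\frac{\|{\mU^{(k)}}^T\mU^{(\ell)}\|_F}{\sqrt{d_k\wedge d_\ell}}.
\]

\begin{theorem}\label{thm}
In this model, assume that $n_\ell/d_\ell\ge6$ and $d_\ell\ge30\log n_\ell$ for all
$\ell$, and that
\[
\aff(S_k,S_\ell)\le\frac1{15\log N}\qquad\text{for all }k\ne\ell.
\]
Then modified TSC segments $\X$ correctly with probability at least
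\begin{equation}\label{eq:prob}
1-\frac1N-\sum_{\ell=1}^L\Big(n_\ell\,e^{-(n_\ell-1)/72}+\frac2{n_\ell^3}\Big).
\end{equation}
The same holds for the original TSC algorithm if the two conditions on $d_\ell$ are
replaced by $30\log n_\ell\le q\le n_\ell/6$.
\end{theorem}

Theorem~1 of \cite{HAB} assumes $d_\ell\ge c_2\log n_\ell$, with $c_2$ allowed to
depend on $d_\ell$, and gives the success probability
\[
1-\frac3N-\sum_{\ell=1}^L\Big(n_\ell\,e^{-c(n_\ell-1)}+\frac1{n_\ell^2\log n_\ell}\Big)
\]
for a numerical constant $c>0$. Since $2\log n\le n$, that theorem follows from
Theorem~\ref{thm} with $c_2=30$ and $c=1/72$.

The authors of \cite{HAB} suspected that $c_2$ need not grow with the dimension,
and Theorem~\ref{thm} confirms this. The point matters for modified TSC, because
$d_\ell\ge c_2\log n_\ell$ cannot hold with the exponential constant of \cite{HB}.
With $c_2=30$ and, say, $n_\ell=10^4$, every $d_\ell$ from $277$ to $1666$ is
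admissible.

\section{Proof of Theorem \ref{thm}}

Put $r_\ell=d_\ell$ for modified TSC and $r_\ell=q$ for the original algorithm. In
both cases $30\log n_\ell\le r_\ell\le n_\ell/6$. In particular $n_\ell\ge6$, so
$N\ge180\log6>e^5$. We show that the $r_\ell$ nearest neighbors of each point of
$\X_\ell$ lie in $\X_\ell$, then identify the graph $G$, and finally turn to
connectivity.

\paragraph*{No false connections:}
For $\va$ uniform on $\US{d}$, a fixed $\vu\in\R^d$, and an integer $s\ge1$,
\begin{equation}\label{eq:mom}
\E\ip{\va}{\vu}^{2s}
=\frac{1\cdot3\cdots(2s-1)}{d(d+2)\cdots(d+2s-2)}\,\|\vu\|^{2s}
\le\Big(\frac{s\|\vu\|^2}{d}\Big)^s .
\end{equation}
Indeed, a standard Gaussian vector $\mathbf g$ has independent length and
direction, so the left side equals $\E\ip{\mathbf g}{\vu}^{2s}/\E\|\mathbf g\|^{2s}$.
The inequality holds because $1,3,\dots,2s-1$ have arithmetic mean $s$.

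Let $\vx=\mU^{(\ell)}\va\in\X_\ell$. Call another data point $\vy$ \emph{close to}
$\vx$ if $d_\ell\ip{\vx}{\vy}^2>1/9$.

First let $\vy=\mU^{(k)}\vb\in\X_k$ with $k\ne\ell$. Then
$\ip{\vx}{\vy}=\ip{\vb}{\mM\va}$, where $\mM={\mU^{(k)}}^T\mU^{(\ell)}$ has rows
$\vm_i$. Apply \eqref{eq:mom} to $\vb$, Minkowski's inequality to
$\|\mM\va\|^2=\sum_i\ip{\va}{\vm_i}^2$, and \eqref{eq:mom} to $\va$:
\[
\big(\E\ip{\vx}{\vy}^{2s}\big)^{1/s}
\le\frac s{d_k}\sum_i\big(\E\ip{\va}{\vm_i}^{2s}\big)^{1/s}
\le\frac{s^2\|\mM\|_F^2}{d_kd_\ell}
\le\frac1{d_\ell}\Big(\frac{s}{15\log N}\Big)^2 .
\]
Choose $s=\lceil1.5\log N\rceil\le1.7\log N$. By Markov's inequality,
\[
\Prob[\vy\text{ is close to }\vx]\le\Big(\frac{s}{5\log N}\Big)^{2s}
\le0.34^{2s}\le e^{-2s}\le N^{-3}.
\]

Next let $\vy$ be another point of $\X_\ell$, and condition on $\vx$. By
\eqref{eq:mom}, $W=d_\ell\ip{\vx}{\vy}^2$ has $\E W=1$ and $\E W^2\le3$. The
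Cauchy--Schwarz inequality gives
\[
8/9\le\E\big[W1_{\{W>1/9\}}\big]\le\sqrt{3\,\Prob[W>1/9]},
\]
so $\vy$ is close to $\vx$ with probability at least $64/243>1/4$. Given $\vx$,
these $n_\ell-1$ events are independent. As $r_\ell-1\le(n_\ell-1)/6$, Hoeffding's
inequality bounds the probability that fewer than $r_\ell$ of them occur by
$e^{-2(1/4-1/6)^2(n_\ell-1)}=e^{-(n_\ell-1)/72}$.

Take a union bound over all ordered pairs and all points. Outside an event of
probability at most
\begin{equation}\label{eq:nfc}
\frac1N+\sum_{\ell=1}^L n_\ell\,e^{-(n_\ell-1)/72},
\end{equation}
for every $\ell$ and every $\vx\in\X_\ell$, at least $r_\ell$ points are close to
$\vx$ and all of them belong to $\X_\ell$. The $r_\ell$ nearest neighbors of $\vx$
then lie in $\X_\ell$.

\paragraph*{The graph $G$:}
Consider modified TSC outside this exceptional event. Almost surely, any $d_\ell$
points of $\X_\ell$ are linearly independent, since proper subspaces meet the
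sphere in null sets. Thus the $d_\ell$ nearest neighbors of $\vx_j\in\X_\ell$ form
a basis of $S_\ell$, and no proper subset of them has $\vx_j$ in its span. It
follows that $q_j=d_\ell$ and that all $d_\ell$ weights in Step~2 are nonzero. In
the original algorithm, $q_j=q$ and the weights are positive by definition. In both
cases, $G$ is the disjoint union of the $r_\ell$-nearest neighbor graphs of the
sets $\X_\ell$.

\paragraph*{Connectivity:}
If $d_\ell=1$, which is possible only for the original algorithm, all points of
$\X_\ell$ agree up to sign, and the first of them is joined to all the others.
Otherwise, since $\mU^{(\ell)}$ preserves angles, we can apply the following lemma,
proved in the next section.

\begin{lemma}\label{lem:conn}
Let $d,n\ge2$, let $\va_1,\dots,\va_n$ be independent and uniform on $\US{d}$, and
let $30\log n\le r<n$. The $r$-nearest neighbor graph of these points is
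disconnected with probability at most $2/n^3$.
\end{lemma}

The lemma is applied to each $\X_\ell$ on its own, without any conditioning. Adding
the resulting failure probabilities $2/n_\ell^3$ to \eqref{eq:nfc} gives
\eqref{eq:prob}. \qed

\section{Proof of Lemma \ref{lem:conn}}

We index balls by their measure. Let $\mu$ be the uniform probability measure on
$\US{d}$, and let $V(\theta)=\mu\{\vy:\angle(\va,\vy)\le\theta\}$. The function $V$
does not depend on $\va$ and is an increasing bijection from $[0,\pi/2]$ to
$[0,1]$. For $v\in[0,1]$ and a finite nonempty set $\C\subset\US{d}$, put
\[
B(\va,v)=\{\vy:V(\angle(\va,\vy))\le v\},\qquad
F_\C(v)=\mu\Big(\bigcup_{\va\in\C}B(\va,v)\Big).
\]
Thus $\mu(B(\va,v))=v$, and $\vy\in B(\va,v)$ if and only if $\va\in B(\vy,v)$.

\paragraph*{The function $F_\C$ is concave:}
Since $B(-\va,v)=B(\va,v)$, we may assume that $\C$ contains no antipodal pair. Let
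$R_\va$ be the Voronoi cell of $\va\in\C$, i.e., the set of points at least as near
to $\va$ as to any other $\vb\in\C$. The cells cover the sphere and overlap only
within the hyperplanes $(\va\pm\vb)^\perp$. Hence
\[
F_\C(v)=\sum_{\va\in\C}\mu(R_\va\cap B(\va,v)).
\]
Fix $\va$, and write a uniform point $\vy$, up to sign, as
$\va\cos\theta+\vw\sin\theta$. Here $\theta=\angle(\va,\vy)$, the unit vector
$\vw\perp\va$ is independent of $\theta$, and $V(\theta)$ is uniform on $[0,1]$.
For fixed $\vw$, decreasing $\theta$ by $h$ decreases the distance to $\va$ by $h$,
and the distance to any other point by at most $h$. So the values of $\theta$ for
which $\vy\in R_\va$ form an interval $[0,\theta_\vw]$. Consequently
\[
\mu(R_\va\cap B(\va,v))=\E\big[v\wedge V(\theta_\vw)\big],
\]
which is concave in $v$. Therefore $F_\C$ is concave.

Now let $0\le p\le1/2$. As $F_\C$ is nondecreasing, $F_\C(1)=1$, and
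$2p\ge(1-p)\cdot p+p\cdot1$, concavity gives $F_\C(2p)\ge(1-p)F_\C(p)+p$, that is,
\begin{equation}\label{eq:key}
1-F_\C(2p)\le(1-p)\big(1-F_\C(p)\big).
\end{equation}

\paragraph*{Inserting the points one at a time:}
Let $H_t$ be the graph on $\va_1,\dots,\va_t$ that joins $\va_i$ and $\va_j$,
$i\neq j$, when $\va_i\in B(\va_j,2p)$. Let $K_t$ be its number of components. One
component of $H_{t+1}$ contains $\va_{t+1}$. The other $K_{t+1}-1$ are exactly the
components of $H_t$ in which $\va_{t+1}$ has no neighbor. Summing over the
components $\C$ of $H_t$, and using \eqref{eq:key} and then the subadditivity of
$\mu$, we get
\begin{align*}
\E[K_{t+1}-1\mid\va_1,\dots,\va_t]
=\sum_\C\big(1-F_\C(2p)\big)
&\le(1-p)\sum_\C\big(1-F_\C(p)\big)\\
&\le(1-p)\big(K_t-F_{\{\va_1,\dots,\va_t\}}(p)\big).
\end{align*}
A fixed point of the sphere lies outside all of $B(\va_1,p),\dots,B(\va_t,p)$ with
probability $(1-p)^t$, so $\E F_{\{\va_1,\dots,\va_t\}}(p)=1-(1-p)^t$. Hence
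\[
\E[K_{t+1}-1]\le(1-p)\,\E[K_t-1]+(1-p)^{t+1}.
\]
Since $K_1=1$, induction yields
\begin{equation}\label{eq:rgg}
\Prob[H_n\text{ is disconnected}]\le\E[K_n-1]\le(n-1)(1-p)^n.
\end{equation}

\paragraph*{Passing to nearest neighbors:}
Take $p=4(\log n)/n$, which is less than $1/2$ because $n>30\log n$. By
\eqref{eq:rgg}, $H_n$ is disconnected with probability at most $ne^{-pn}=n^{-3}$.
The probability that some vertex of $H_n$ has degree at least $r$ is at most
\[
n\binom nr(2p)^r\le n\Big(\frac{8e\log n}{r}\Big)^r
\le n\Big(\frac34\Big)^{30\log n}\le n^{-3}.
\]
The vertices adjacent to $\va_j$ in $H_n$ are strictly nearer to $\va_j$ than the
nonadjacent ones. So if all degrees are less than $r$, every edge of $H_n$ is an
edge of the $r$-nearest neighbor graph. That graph is therefore connected with
probability at least $1-2/n^3$. \qed

\end{document}
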